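# Additive Lower Bounds for Degree Bounded Directed Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Khandekar and Nagarajan showed that directed network design problems with intersecting supermodular requirements can be solved with a constant additive violation of the degree bounds. We prove that this constant cannot be reduced to $+1$ in general unless $P=NP$. Our instances have no costs and only out-degree bounds.

1. **Increasing the rooted connectivity by one.** For every fixed $k\ge2$, consider raising the rooted edge-connectivity of a digraph from $k-1$ to $k$ using edges from a given set. It is NP-hard to distinguish instances where one new edge per tail suffices from instances where some vertex must be the tail of three. The algorithm of Bansal et al. achieves $+2$ for this problem. So, assuming $P\ne NP$, the best additive guarantee is exactly $+2$, and the best ratio for the maximum out-degree is exactly $3$.
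2. **Integrality gap.** We give an explicit instance of this problem on which the natural LP relaxation has additive gap $2$, the largest possible value.
3. **Packing arborescences.** For every fixed $k\ge2$, it is NP-hard to distinguish simple digraphs containing $k$ edge-disjoint arborescences whose union has maximum out-degree at most $k+1$ from those where $k+3$ is needed. In contrast, $+1$ is achievable for packing spanning trees in undirected graphs.

## 1 Introduction

For spanning trees in undirected graphs, degree bounds can be met up to one extra edge per vertex. Fürer and Raghavachari [9] proved this without costs, and Singh and Lau [17] obtained the same violation at optimal cost. The guarantee survives when several trees are required. Applying the theorem of Király, Lau and Singh [12] on matroid bases to a union of graphic matroids gives $+1$ for packing any number of spanning trees.

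Bansal, Khandekar and Nagarajan [3] gave the first constant additive guarantees for directed graphs: $+2$ for an arborescence, and $+4$ for any intersecting supermodular requirement. For out-degree bounds, Nutov [15] improved the latter to $+3$. The Hamiltonian path problem shows that some violation is unavoidable. To our knowledge no stronger lower bound was known for these problems without costs, either for polynomial-time algorithms or for the LP relaxation. This left open the possibility that $+1$ is attainable throughout the directed setting. We show that it is not, unless $P=NP$.

### 1.1 Rooted connectivity with degree bounds

Call a digraph with root $r$ *rooted $k$-connected* if at least $k$ edges enter every nonempty vertex set avoiding $r$. By Edmonds' theorem [5], this holds if and only if the digraph contains $k$ edge-disjoint spanning arborescences rooted at $r$.

We study the two examples of intersecting supermodular requirements mentioned in [3]. One is packing $k$ arborescences subject to out-degree bounds on their union. This models the throughput of a peer to peer network and was the motivation for that paper.

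The other is the *$k$-augmentation problem* [7]. Its input is a rooted $(k-1)$-connected digraph $G_0$ on vertex set $V$, whose edges we call *base edges*, and a set $E$ of *candidate edges*. A set $F\subseteq E$ is *augmenting* if $G_0+F$ is rooted $k$-connected. The out-degree bounds $b_v$ apply to $F$.

### 1.2 Our results and previous work

**Degree bounded augmentation.** Our main result is the following.

**Theorem 1** *Fix integers $k\ge2$ and $\Delta\ge1$. Given an instance of the $k$-augmentation problem, it is NP-hard to distinguish between two cases:*

- *some augmenting set has maximum out-degree at most $\Delta$;*
- *every augmenting set has maximum out-degree at least $\Delta+2$.*

Let $\mathcal F$ consist of the nonempty sets $S\subseteq V\setminus\{r\}$ entered by exactly $k-1$ base edges. Then $F$ is augmenting exactly when it *covers* $\mathcal F$, that is, some edge of $F$ enters each member of $\mathcal F$. The natural relaxation is

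$$
\begin{array}{rcll}
x(\delta^-(S))&\ge&1&\forall S\in\mathcal F\quad\text{(cut constraints)}\\
x(\delta^+(v))&\le& b_v&\forall v\in V\quad\text{(degree constraints)}\\
0\ \le\ x_e&\le&1&\forall e\in E.
\end{array}\tag{1}
$$

**Theorem 2** *There is an instance of the $2$-augmentation problem on $367$ vertices for which (1) is feasible with all $b_v=1$, but every augmenting set has a vertex of out-degree at least $3$.*

Both theorems are tight. By submodularity of the in-degree function, $\mathcal F$ is an *intersecting family*: if two members intersect, their union and intersection are also members. The arborescence algorithm of [3] uses no other property of its cuts, so it gives the following.

**Proposition 3 (after [3])** *Let $\mathcal F$ be any intersecting family and let the bounds $b_v$ be integers. If (1) is feasible, then $\mathcal F$ has a cover with out-degrees at most $b_v+2$. For the $k$-augmentation problem, such a cover can be found in polynomial time.*

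Assuming $P\neq NP$, that algorithm therefore has the optimal additive guarantee for $k$-augmentation whenever $k\ge2$. It also approximates the least possible maximum out-degree within a factor of $3$, and Theorem 1 with $\Delta=1$ rules out any smaller factor. Our lower bounds do not apply to a single arborescence. They do show that any improvement in that case must use more than the intersecting property.

**Packing arborescences.** The lower bound persists when every edge counts towards the degrees.

**Theorem 4** *Fix $k\ge2$. Given a simple digraph with a root, it is NP-hard to distinguish between two cases:*

- *there are $k$ edge-disjoint spanning arborescences at the root whose union has maximum out-degree at most $k+1$;*
- *every such union has maximum out-degree at least $k+3$.*

*Moreover, some digraph of the second kind has a vector $x\in[0,1]^E$ with $x(\delta^+(v))\le k+1$ for all $v$, and $x(\delta^-(S))\ge k$ for all nonempty $S$ avoiding the root.*

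Thus the best polynomial-time additive guarantee for intersecting supermodular requirements with out-degree bounds is either $+2$ or $+3$, unless $P=NP$. The integrality gap in [3, Theorem 3] suggested that costs make directed problems harder than their undirected analogues. Theorem 4 gives a computational separation with no costs at all.

**Guarantees with costs.** For $0<\epsilon\le\frac12$, Theorem 5 of [3] gives cost ratio $1/\epsilon$ with degrees $\lceil b_v/(1-\epsilon)\rceil+4$. Fukunaga, Nutov and Ravi [8, Theorem 2.1] obtain cost ratio $2$ with out-degrees $2b_v+1$. The additive term cannot be removed from either bound, whatever cost ratio is allowed.

**Corollary 5** *Unless $P=NP$, no polynomial-time algorithm finds a rooted $2$-connected spanning subgraph with out-degrees at most $2b_v$ whenever one with out-degrees at most $b_v$ exists.*

Larger additive lower bounds are known in other models. Lau and Singh [14] give an integrality gap for undirected Steiner networks that grows with the requirements, and Bansal et al. [2] prove hardness for spanning trees with bounds on arbitrary edge sets. Such unbounded lower bounds cannot hold here, because of [3].

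### 1.3 Our approach

We build a graph in which every solution must route a second path from the root to a special vertex. The path crosses a series of stages and uses one of several parallel *lanes* in each. It takes an outgoing edge from every degree bounded vertex on the chosen lanes. On those vertices it therefore consumes the whole allowance of a $+1$ algorithm.

We then give the same vertices a scheduling problem to solve. Its main gadget, a *fork*, must be served either by one specified vertex or by two others together. Forks fit inside a lane without creating shortcuts for the path. Since the LP can spread the path thinly over many lanes, a small unsolvable scheduling problem with a little fractional slack proves Theorem 2.

**Challenges in the extension to hardness.** A solution to a yes-instance must also choose lanes, and it has no allowance to pay for them. We handle this by dividing each copy of the scheduling problem among $m$ lanes, for a large constant $m$. Using Label Cover, we arrange that a yes-instance has a path meeting at most one lane of each copy, while in a no-instance every path meets all $m$ lanes of some copy. In the first case the path displaces only an $O(1/m)$ fraction of the jobs, and a few reserve vertices take them over. In the second case the PCP theorem ensures that the reserve is too small, even with its capacity doubled.

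Several ingredients are borrowed. Encoding choices by a path through parallel alternatives goes back at least to the forbidden pairs reduction of Gabow et al. [10]. The scheduling problem combines Tovey's occurrence reduction [18] with an encoding of variables and clauses as jobs, in the style of the hardness proof for graph balancing [4]. Our use of Label Cover resembles the contrast between full agreement and pairwise disagreement in Feige's work on set cover [6].

### 1.4 Preliminaries

We write $\delta^-_H(S)$ and $\delta^+_H(S)$ for the edges of $H$ entering and leaving $S$, and omit the subscript when $H=E$. Parallel edges are allowed unless a digraph is called simple. A *double edge* is a pair of parallel edges. We use two standard hardness results.

**Lemma 1 ([6])** *There is a constant $\eta>0$ with the following property. Consider CNF formulas in which each clause contains three distinct variables and each variable occurs in exactly five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.*

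We call formulas of the second kind *far from satisfiable*.

A Label Cover instance is a simple bipartite graph with sides $A,B$, together with a map $\pi_{\alpha\beta}:\Sigma\to\Sigma'$ for each edge $\alpha\beta$. A labeling assigns $\ell(\alpha)\in\Sigma$ to each $\alpha\in A$ and $\ell(\beta)\in\Sigma'$ to each $\beta\in B$. It satisfies $\alpha\beta$ if $\pi_{\alpha\beta}(\ell(\alpha))=\ell(\beta)$.

**Lemma 2 ([1, 16])** *For every constant $\theta>0$, a 3CNF formula can be transformed in polynomial time into a Label Cover instance with alphabets of constant size such that the following holds. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\theta$ fraction of the edges.*

### 1.5 Organization

Section 2 describes the construction and proves Theorem 2. Section 3 proves Theorem 1 and Corollary 5. Section 4 derives Theorem 4, and Section 5 proves Proposition 3.

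## 2 The degree bounded augmentation problem

A *job system* has a finite set of *ports* and a collection of jobs. Each job has a list of *options*, which are sets of ports. There are two kinds of job.

- A *demand* is a nonempty set of ports. Its options are its one-element subsets.
- A *fork* is a triple $(p;q,w)$ of distinct ports. Its options are $\{p\}$ and $\{q,w\}$. We call $w$ its *home*, and require that no port be the home of two forks.

A *schedule* for a set of jobs picks one option for each of them, so that the picked options are pairwise disjoint. It is *complete* if it includes all jobs.

An *arrangement* of a job system consists of the following data.

- There are *stages* $1,\dots,L$, each with a nonempty collection of *lanes*. A lane is a sequence of distinct ports, possibly empty, and each port lies in exactly one lane.
- The three ports of each fork lie in the same lane, with the home after the other two.
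- There is a set of *reserve vertices*, each attached to some of the jobs.

An arrangement defines an instance of $2$-augmentation. Its vertices are the root $r$, *hubs* $h_0,\dots,h_L$, the ports, the reserve vertices, an *anchor* $z_v$ for each port $v$, a vertex $d_j$ for each job $j$, and a further vertex $y_j$ for each fork $j$.

The base edges are:

1. The edge $(r,h_0)$.
2. For each lane $(v_1,\dots,v_t)$ of stage $i$, double edges along the directed path $h_{i-1},z_{v_1},\dots,z_{v_t},h_i$.
3. A double edge $(z_v,v)$ for each port $v$ that is not a home, and a double edge $(h_0,s)$ for each reserve vertex $s$.
4. For each fork $j$ with home $w$, single edges $(z_w,y_j)$, $(y_j,d_j)$, $(d_j,y_j)$ and a double edge $(y_j,w)$.
5. For each demand $j$, the edge $(r,d_j)$.

The candidate edges are $(r,h_L)$ and the following.

- *Return edges.* For a lane $(v_1,\dots,v_t)$ of stage $i$, write $z_{v_0}=h_{i-1}$. The return edges of the lane are $(h_i,z_{v_t})$ and $(v_a,z_{v_{a-1}})$ for $1\le a\le t$. Thus each port is the tail of one return edge.
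- *Job edges.* A demand $j$ has an edge $(v,d_j)$ from each of its ports. A fork $j=(p;q,w)$ has the edges $(p,d_j)$, $(q,y_j)$ and $(w,d_j)$.
- *Reserve edges.* There is an edge $(s,d_j)$ whenever the reserve vertex $s$ is attached to $j$.

Every vertex is reachable from $r$ by base edges, so this is a valid instance. Let $W$ be the set of ports and reserve vertices. No base edge has its tail in $W$, and no two edges with tails in $W$ are parallel.

Put $U_j=\{d_j\}$ for a demand, and $U_j=\{y_j,d_j,w\}$ for a fork with home $w$. The following two claims describe the solutions of the instance.

**Claim 1** *Let $F$ be an augmenting set in which every port has out-degree at most $2$. Then one lane can be chosen in each stage so that the following set of jobs has a schedule: the jobs whose ports all lie in chosen lanes and which receive no reserve edge in $F$.*

**Claim 2** *A vector $x\in[0,1]^E$ satisfies the cut constraints of (1) if the following hold.*

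*(a) The edge $(r,h_L)$ has value $1$.*

*(b) All return edges of a lane $\lambda$ have a common value $\xi_\lambda$, and these values sum to $1$ over the lanes of each stage.*

*(c) Every job $j$ has $x(\delta^-(d_j))\ge1$ and $x(\delta^-(U_j))\ge1$.*

We first use these claims to prove Theorem 2.

### 2.1 Integrality gap

Consider a job system with nine ports, in the order

$$u,\ q_1,\ w_1,\ q'_1,\ w'_1,\ q_2,\ w_2,\ q'_2,\ w'_2.$$

For each $i\in\{1,2\}$ it has the three jobs in the table below. The entries give the values of the job edges, in units of $1/13$.

| Job | $u$ | $q_i$ | $w_i$ | $q'_i$ | $w'_i$ |
|---|---|---|---|---|---|
| fork $(u;q_i,w_i)$ | 6 | 7 | 7 | | |
| fork $(q_i;q'_i,w'_i)$ | | 5 | | 8 | 8 |
| demand $\{w_i,q'_i,w'_i\}$ | | | 5 | 4 | 4 |

This system has no complete schedule. Indeed, $u$ can be used only once, so for some $i$ the first fork uses $q_i$ and $w_i$. The second fork must then use $q'_i$ and $w'_i$, which leaves no port for the demand.

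Form an arrangement with one stage, no reserve vertices, and $13$ lanes, each carrying its own copy of this system. A copy contributes nine ports, nine anchors, eight fork vertices and two demand vertices. The instance therefore has $13\cdot28+3=367$ vertices. By Claim 1, every augmenting set has a port of out-degree at least $3$.

Now give the job edges the values in the table, all return edges the value $1/13$, and $(r,h_1)$ the value $1$. Claim 2 applies, since $6+7=5+8=5+4+4=13$. The job edges leaving any port have total value $12/13$, so every port has fractional out-degree $1$. The same is true of $r$ and $h_1$, and no other vertex is the tail of a candidate edge. Hence (1) is feasible, proving Theorem 2. ∎

### 2.2 Deficient cuts: Proof of Claim 1

Call a lane *open* if $F$ contains the return edge of each of its ports. We first show that every stage has an open lane.

Suppose stage $i$ has none. In each of its lanes, mark one port whose return edge is missing from $F$. Define the *cell* of a port $v$ to be $\{v,z_v\}$, together with $y_j$ and $d_j$ if $v$ is the home of a fork $j$. Let $S$ consist of

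- the hubs $h_0,\dots,h_{i-1}$ and all reserve vertices,
- the cells of all ports in stages $1,\dots,i-1$, and
- in each lane of stage $i$, the cells of the ports strictly before the marked port.

The only base edge entering $S$ is $(r,h_0)$. Indeed, $S$ meets each path of type 2 in an initial segment, each edge of type 3 or 4 lies inside a cell or starts at $h_0$, and the edges of type 5 end outside $S$.

Next consider the candidate edges.

- The edge $(r,h_L)$ and the job edges of demands end outside $S$.
- Reserve edges start inside $S$.
- A job edge of a fork ends in the cell of its home. If this cell lies in $S$, then so do all three ports of the fork, because the home comes last. So the edge does not enter $S$.
- The only return edges entering $S$ are those of the marked ports, and these are not in $F$.

Thus only one edge of $G_0+F$ enters $S$, a contradiction. Choose an open lane in every stage.

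Now let $j$ be a job that receives no reserve edge in $F$. We show that $F$ contains the job edges of $j$ from all ports of one of its options. Each of $\{d_j\}$ and $U_j$ is entered by exactly one base edge, so $F$ must enter both. For a demand this gives the assertion at once. For a fork $(p;q,w)$, suppose $(p,d_j)\notin F$. Then the only way to enter $\{d_j\}$ is by $(w,d_j)$, and the only way to enter $U_j$ is by $(q,y_j)$. So $F$ contains both edges.

Pick such an option for each job described in the claim. A port in an open lane has its return edge in $F$, so it is the tail of at most one job edge of $F$. The picked options are therefore pairwise disjoint. ∎

### 2.3 Feasibility: Proof of Claim 2

Give each base edge capacity $1$ and each candidate edge $e$ capacity $x_e$. It suffices to show that capacity at least $2$ enters every nonempty set $S\subseteq V\setminus\{r\}$. We may assume that no double edge enters $S$.

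**Case 1: $h_0\in S$.** The edge $(r,h_0)$ enters $S$. There is also a unit flow from $r$ to $h_0$ that avoids this edge. It starts with $(r,h_L)$, and in stage $i$ it sends $\xi_\lambda$ units from $h_i$ to $h_{i-1}$ through each lane $\lambda$. Within a lane it alternates between return edges and base paths from $z_v$ to $v$. Such a base path is a single edge, or is $z_v,y_j,v$ when $v$ is the home of $j$. This flow respects the capacities, so it supplies a second unit entering $S$.

**Case 2: $h_0\notin S$.** All hubs, anchors, reserve vertices and non-home ports are reachable from $h_0$ along double edges, so none of them lies in $S$. Hence $S$ is contained in the union of the disjoint sets $U_j$.

Order the jobs so that forks precede demands, and the forks of each lane appear in the order of their homes. Every edge between two different sets $U_j$ then goes from an earlier job to a later one. Let $j$ be the first job for which $X=S\cap U_j$ is nonempty. Every edge entering $X$ also enters $S$, so it suffices to bound the capacity entering $X$.

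If $j$ is a demand, the edge $(r,d_j)$ and condition (c) give $2$. If $j$ is a fork with home $w$, there are three cases.

1. $y_j\notin X$. The double edge $(y_j,w)$ implies $w\notin X$, so $X=\{d_j\}$. The edge $(y_j,d_j)$ and condition (c) give $2$.
2. $y_j\in X$ and $d_j\notin X$. Both base edges $(z_w,y_j)$ and $(d_j,y_j)$ enter $X$.
3. $y_j,d_j\in X$. The base edge $(z_w,y_j)$ enters $X$. If $w\in X$, then $X=U_j$. Otherwise every candidate edge entering $d_j$ enters $X$. Either way, condition (c) supplies a second unit. ∎

## 3 Hardness of approximation

We first prove Theorem 1 for $k=2$ and $\Delta=1$. Let $\varphi$ be a formula as in Lemma 1, with $n$ variables. Put $N=5n$ and $\gamma=\eta/15$, and fix an integer $m>12/\gamma$. By taking disjoint copies of $\varphi$, we may assume $N\ge m$.

The formula is used twice: once to define the jobs, and once to define the lanes.

**Claim 3** *One can construct in polynomial time a job system $J$ with $N$ forks and $3N$ ports, each port in exactly one fork, such that:*

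*(a) if $\varphi$ is satisfiable, then $J$ has a complete schedule;*

*(b) if $\varphi$ is far from satisfiable, then every schedule omits at least $\gamma N$ jobs of $J$.*

**Claim 4** *One can construct in polynomial time a set of stages with initially empty lanes, and a list of $m$-tuples of distinct lanes called conflicts, such that:*

*(a) if $\varphi$ is satisfiable, then some choice of one lane per stage contains at most one lane of each conflict;*

*(b) if $\varphi$ is unsatisfiable, then every choice of one lane per stage contains all the lanes of some conflict.*

Before proving these claims, we combine them into a reduction. Let $g=\lceil N/m\rceil$. Since $g\le2N/m$, we have

$$6g\le 12N/m<\gamma N.\tag{2}$$

For each conflict $(\lambda_1,\dots,\lambda_m)$, do the following.

1. Take a fresh copy of $J$, and split its forks into $m$ groups of at most $g$ forks each.
2. For each fork $(p;q,w)$ in the $i$th group, append $p,q,w$ to the lane $\lambda_i$, in this order.
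3. Create $3g$ reserve vertices and attach each of them to all jobs of this copy.

This is an arrangement of polynomial size. Let $(G_0,E)$ be the instance it defines.

**Completeness.** Suppose $\varphi$ is satisfiable. Choose lanes as in Claim 4(a), and put their return edges and $(r,h_L)$ into $F$.

Fix a complete schedule in each copy of $J$. At most one group of the copy lies in a chosen lane, and this group has at most $3g$ ports. Since the scheduled options are disjoint, at most $3g$ of them meet these ports. Assign the corresponding jobs to distinct reserve vertices of the copy, and add those reserve edges to $F$. For every other job, add the job edges of its scheduled option.

The characteristic vector of $F$ satisfies the conditions of Claim 2, so $F$ is augmenting. A port in a chosen lane uses only its return edge, and any other port uses at most one job edge. The root, each hub and each reserve vertex use at most one edge. So $F$ has maximum out-degree $1$.

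**Soundness.** Suppose $\varphi$ is far from satisfiable, and let $F$ be an augmenting set in which every vertex of $W$ has out-degree at most $2$. Choose lanes as in Claim 1. By Claim 4(b), they contain all the ports of some copy of $J$. The reserve vertices of this copy are the tails of at most $6g$ edges of $F$. Claim 1 therefore gives a schedule for all but at most $6g$ jobs of the copy. By (2), this contradicts Claim 3(b).

Hence every augmenting set has out-degree at least $3$ at some vertex of $W$.

**General $k$ and $\Delta$.** Replace every base edge by $k-1$ parallel copies. A set that was entered by one base edge is now entered by $k-1$. Every other nonempty set avoiding $r$ is entered by at least $2(k-1)\ge k$. So we have an instance of $k$-augmentation with the same family $\mathcal F$.

Next, for each $v\in W$, add $\Delta-1$ new *pendant* vertices. Each receives $k-1$ base edges from $r$ and one candidate edge from $v$, and has no outgoing edges. A vector in the unit cube satisfies the new cut constraints if and only if it satisfies the old ones and equals $1$ on the new candidate edges. This raises the out-degree of every vertex of $W$ by exactly $\Delta-1$, and proves Theorem 1. ∎

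**Proof of Corollary 5.** Take the digraph $G_0+E$ for $k=2$ and $\Delta=1$. Set $b_v=1$ on $W$, and let $b_v$ be the out-degree of $v$ in this digraph elsewhere. If $\varphi$ is satisfiable, then $G_0+F$ meets all the bounds. The candidate edges of any rooted $2$-connected spanning subgraph form an augmenting set. So if $\varphi$ is far from satisfiable, every such subgraph has a vertex $v\in W$ of out-degree at least $3>2b_v$. ∎

### 3.1 The job system: Proof of Claim 3

Replace the five occurrences of each variable $X$ by new variables $X_1,\dots,X_5$. Add the five *consistency clauses* $\neg X_i\vee X_{i+1}$, with indices modulo $5$. Each of the $N$ new variables now has three occurrences: one of its literals occurs once, and the opposite literal occurs twice.

Create a port for every occurrence. For each new variable create a fork $(p;q,w)$, where $p$ is the lone occurrence and $q,w$ are the two opposite occurrences. For each original or consistency clause create a demand consisting of its occurrences. We identify each option of a fork with the truth value that makes the occurrences in that option false.

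Suppose $\varphi$ is satisfiable. Give every copy $X_i$ the value of $X$ in a satisfying assignment, and pick the corresponding fork options. Each demand can then use a true occurrence. This proves (a).

For (b), consider a schedule that omits $t$ jobs. Call an original variable $X$ *good* if its five forks and five consistency demands are all scheduled. For a good $X$, the fork options give truth values to $X_1,\dots,X_5$. Each consistency demand uses a port left free by its fork, and hence a true occurrence. So all five values agree. Give this common value to $X$, and give arbitrary values to the variables that are not good.

By the same reasoning, a clause of $\varphi$ is satisfied if its demand is scheduled and its variables are good. An omitted job either is the demand of one original clause or makes one variable fail to be good. It therefore accounts for at most five violated clauses. As $\varphi$ has $N/3$ clauses, we get $5t\ge\eta N/3$, that is, $t\ge\gamma N$. ∎

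### 3.2 Stages and conflicts: Proof of Claim 4

Apply Lemma 2 to $\varphi$ with $\theta=1/m$. Create a stage for each $\alpha\in A$, with one lane $(\alpha,\sigma)$ for each $\sigma\in\Sigma$. A choice of one lane per stage is then a labeling of $A$.

Declare $((\alpha_1,\sigma_1),\dots,(\alpha_m,\sigma_m))$ to be a conflict if the $\alpha_i$ are distinct and have a common neighbor $\beta$ for which the $m$ values $\pi_{\alpha_i\beta}(\sigma_i)$ are pairwise distinct. Since $m$ is a constant, the conflicts can be listed in polynomial time.

If a labeling satisfies every edge, then any two of its lanes project to the same value at every common neighbor. They cannot both belong to a conflict. This proves (a).

For (b), suppose a labeling $\ell$ of $A$ contains no entire conflict. Then for every $\beta\in B$, the projections $\pi_{\alpha\beta}(\ell(\alpha))$ of its neighbors take at most $m-1$ distinct values. Labeling each $\beta$ with its most frequent value satisfies at least a $1/(m-1)>\theta$ fraction of the edges. By Lemma 2, $\varphi$ is satisfiable. ∎

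## 4 Packing arborescences with degree bounds

We now prove Theorem 4. Start from the instance of Section 3 with the given $k$ and with $\Delta=k+1$, and let $G_1=G_0+E$. As before, all edges with tails in $W$ are candidate edges, and no two of them are parallel. It remains to reduce the out-degrees of the other vertices and to remove parallel edges.

For each vertex $u\notin W$, let $n_u$ be the least prime larger than both $k$ and the out-degree of $u$ in $G_1$. Replace $u$ by a *cluster* $u_0,\dots,u_{n_u-1}$, with edges $(u_a,u_{a+i})$ for all $a$ and $1\le i\le k$, where indices are taken modulo $n_u$. Edges that entered $u$ now enter $u_0$. Edges that left $u$ now start at distinct vertices of the cluster. Call the result $G$, with root $r_0$.

The digraph $G$ is simple and has polynomial size, and every vertex outside $W$ has out-degree at most $k+1$. Since $n_u$ is prime, the cluster edges with a fixed $i$ form a Hamiltonian cycle of the cluster. Hence any set that splits a cluster is entered by at least $k$ cluster edges. A set that splits no cluster corresponds to a vertex set of $G_1$ with the same entering edges.

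Let $x$ be feasible for (1) with all $b_v=k+1$. Extend it to $G$ by giving value $1$ to all base edges and cluster edges. By the preceding paragraph, value at least $k$ enters every nonempty set avoiding $r_0$, and all fractional out-degrees are at most $k+1$. If $x$ is integral, Edmonds' theorem gives $k$ edge-disjoint arborescences in its support. This handles the case where $\varphi$ is satisfiable.

Conversely, let $H$ be a union of $k$ edge-disjoint spanning arborescences of $G$ rooted at $r_0$. Contracting the clusters preserves rooted $k$-connectivity, so the candidate edges of $H$ form an augmenting set. If $\varphi$ is far from satisfiable, some vertex of $W$ thus has out-degree at least $\Delta+2=k+3$ in $H$. This proves the hardness statement.

For the last statement, start instead from the instance of Section 2.1. Replicate its base edges and add pendant vertices as in Section 3, with $\Delta=k+1$, and then form the clusters. Its fractional solution extends as above, while every packing has a port of out-degree at least $k+3$. ∎

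## 5 Intersecting families with degree bounds

We prove Proposition 3. The algorithm and the counting are those of [3, Section 2]. We include them because that paper states the result only for arborescences.

Maintain a set $F$ of chosen edges, a set $E'$ of undecided edges and a set $T$ of constrained vertices. Initially $F=\emptyset$, $E'=E$ and $T=V$. Let $\mathcal F'$ consist of the members of $\mathcal F$ not entered by $F$. This family is intersecting, since an edge entering the union or intersection of two sets enters one of them.

While $E'\neq\emptyset$, compute an extreme point $x$ of (1) for the family $\mathcal F'$, the edges $E'$, and the bounds $b_v-|\delta^+_F(v)|$ for $v\in T$ only. Then perform one of the following steps.

1. Delete an edge with $x_e=0$ from $E'$.
2. Move an edge with $x_e=1$ from $E'$ to $F$.
3. If some $v\in T$ has $|\delta^+_{E'}(v)|+|\delta^+_F(v)|\le b_v+2$, move $\delta^+_{E'}(v)$ to $F$ and remove $v$ from $T$.

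Each step keeps the LP feasible and keeps the tails of all undecided edges in $T$. On termination, $F$ covers $\mathcal F$ with out-degrees at most $b_v+2$. For $k$-augmentation the cut constraints can be separated by minimum cut computations, so each iteration takes polynomial time. It remains to show that some step always applies.

Suppose $0<x_e<1$ for all $e\in E'$. Standard uncrossing [11, 13] gives a laminar family $\mathcal L\subseteq\mathcal F'$ such that $x(\delta^-_{E'}(S))=1$ for all $S\in\mathcal L$, the characteristic vectors of these cuts are linearly independent, and $|E'|\le|\mathcal L|+|T|$.

No two members $S\subsetneq S'$ of $\mathcal L$ can satisfy $S\cap T=S'\cap T$. Otherwise every undecided edge entering $S$ would enter $S'$. Both cuts have value $1$ and $x$ is positive, so they would be equal, contradicting independence.

It follows that the members of $\mathcal L$ disjoint from $T$ are pairwise disjoint, so there are at most $x(E')$ of them. The remaining members have distinct nonempty intersections with $T$. These intersections form a laminar family, so there are at most $2|T|-1$ of them. Therefore

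$$\sum_{v\in T}\Big(|\delta^+_{E'}(v)|-x(\delta^+_{E'}(v))\Big)=|E'|-x(E')\le3|T|-1.$$

Some $v\in T$ thus has $|\delta^+_{E'}(v)|<b_v-|\delta^+_F(v)|+3$. Both sides are integers, so Step 3 applies. ∎

## Concluding Remarks

We have determined the optimal additive violation for $k$-augmentation with $k\ge2$, both relative to the LP and, assuming $P\ne NP$, in polynomial time. We have not determined it for packing $k\ge2$ arborescences, or for general intersecting supermodular requirements with out-degree bounds. For these problems our lower bound is $2$, and the best upper bound we know of is Nutov's $3$ [15].
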